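# Anytime-Safe Policy Adaptation Without a Safety Margin: Global Optimality and Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a policy can be adapted to optimality from sampled trajectories while every deployed policy is safe and no worse than its predecessor. The initial meta-policy is only assumed to be safe and to have full support, so it may lie on the constraint boundary. The answer is given by two classical constraint qualifications. If the guarantees must hold with high probability, a noisy tabular task can be solved if and only if it satisfies Slater's condition. If they must hold exactly in expectation, it can be solved if and only if the advantage functions of the reward and the tight constraints are linearly independent. Our algorithms reach an $\varepsilon$-optimal policy in $\tilde O(\varepsilon^{-2})$ episodes, with polynomial dependence on the problem size and a condition number. When that number vanishes, every safe algorithm is frozen at the meta-policy.

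## 1 Introduction

Safe meta-reinforcement learning (safe meta-RL) trains a meta-policy in simulation and then adapts it to an unknown constrained Markov decision process (CMDP). The adaptation happens in the real environment, so the policies that collect data must also respect the constraints.

Anonymous (n.d.) calls this requirement anytime safety; see also Xu & Zhu (2025). That work gives a dual-method-based update with a strong guarantee (its Corollary 1). Starting from a safe softmax meta-policy, every iterate is safe and the reward never decreases, even if the meta-policy has no slack. However, the update uses the exact advantage functions of the unknown task, and its optimality bound leaves a gap that depends on the task variance.

Finite-sample methods do reach the optimum (Liu et al., 2021; Bura et al., 2022; Ni & Kamgarpour, 2026; Zuo & Stradi, 2026). They weaken the guarantee in three ways: the initial policy needs a known positive margin, safety may fail with a small probability, and the reward may decrease. The margin appears essential, since Zuo & Stradi (2026) prove a worst-case lower bound that diverges as it tends to zero. It is therefore unclear on which tasks the original guarantee is compatible with learning.

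**Table 1: Comparison with existing methods**

| Methods | Task information | Initial margin | Safety | Monotone | Reaches optimum |
|---|---|---|---|---|---|
| Anonymous (n.d.) | Exact advantages | Not needed | Deterministic | ✓ | Up to task variance |
| Finite-sample methods above | Samples | Known, positive | High probability | × | ✓ |
| This paper | Samples | Not needed | High probability, and exact in expectation | ✓ | ✓, under a necessary and sufficient condition |

**Main contribution.** We settle this question for episodic tabular tasks.

(i) **Learning without a margin.** Any batched exploration method can be made anytime safe and monotone, with no visitation assumption and no dependence on the task variance (Theorem 1). A single run, with no knowledge of the task, converges to the constrained optimum (Theorem 2).

(ii) **No failure probability.** The same guarantees can be made exact in expectation, in every episode and on every task. The main tool is a *signed gate*, a randomized test that occasionally moves away from the proposed policy and thereby cancels its own false acceptances.

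(iii) **Matching impossibility.** The conditions under which our algorithms converge are necessary task by task, and the corresponding condition numbers govern the adaptation time up to a polynomial (Theorem 3).

Anonymous (n.d.) offers Slater's condition and the linear independence constraint qualification (LICQ) as alternative regularity assumptions. In our results they characterize two different notions of anytime safety.

**Related works.** Appendix A discusses earlier work and the origins of the techniques.

## 2 Problem Statement

**CMDP.** All tasks share a countable state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, an initial state, and thresholds $d_1,\dots,d_p\in(0,1)$. Let $m=p+1$. A task $\tau$ is a kernel $K_h(y,s'|s,a)$, where $y\in[0,1]^m$ lists the reward $y_0$ and the costs $y_1,\dots,y_p$. An episode has the scores
$$X_0=\frac1H\sum_h y_{h,0},\qquad X_i=d_i-\frac1H\sum_h y_{h,i}\quad(i\ge1).$$

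**Policy.** A policy maps the states and actions of the current episode to a distribution over actions. Let $J_i(\pi)=\mathbb E_\pi X_i$. A policy is *safe* if $J_i(\pi)\ge0$ for all $i\ge1$.

**Assumption 1 (Safe meta-policy).** *A Markov policy $\pi_\phi$ is given. It is safe for every task in a family $\Gamma$, and it gives every action probability at least $\kappa>0$.*

**Safe RL.** Define the gains $G_0(\pi)=J_0(\pi)-J_0(\pi_\phi)$ and $G_i(\pi)=J_i(\pi)$ for $i\ge1$. They lie in $[-1,1]$. The slacks $\xi_i=G_i(\pi_\phi)\ge0$ are unknown, apart from $\xi_0=0$. Set
$$I_\tau=\{i:\xi_i=0\},\qquad \Delta_\tau=\max_{\pi\text{ safe}}G_0(\pi),\qquad \zeta_\tau=\max_\pi\min_{0\le i\le p}G_i(\pi).$$
Thus $I_\tau$ indexes the reward and the tight constraints.

**Anytime safety from samples.** An algorithm deploys $\pi_k$ in episode $k$, based on the earlier episodes. Put $\pi_0=\pi_\phi$.

- The algorithm is **$\beta$-safe** if, on every $\tau\in\Gamma$, with probability at least $1-\beta$ all $\pi_k$ are safe and $J_0(\pi_k)$ is nondecreasing.
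- It is **exactly safe** if, on every $\tau\in\Gamma$, $\mathbb EJ_i(\pi_k)\ge0$ for all $k$ and $i\ge1$, and $\mathbb EJ_0(\pi_k)$ is nondecreasing.
- It **converges** on $\tau$ if $\max\{\Delta_\tau-G_0(\pi_k),-G_1(\pi_k),\dots,-G_p(\pi_k),0\}\to0$ almost surely.

Exact safety imposes the CMDP constraint itself on each episode, with the expectation taken over all randomness. The stronger requirement $\beta=0$ prevents all learning (Section 5.2).

## 3 Safe Adaptation Framework

### 3.1 Policies as likelihood ratios

We identify a policy with its trajectory likelihood ratio with respect to $\pi_\phi$. Then $\pi_\phi=1$, every policy satisfies $0\le\pi\le\Lambda:=\kappa^{-H}$, and $J_i(\pi)=\mathbb E_{\pi_\phi}[\pi X_i]$ is linear.

Fix feature vectors $\psi_h(s,a)$ of Euclidean norm at most one, with mean zero under $\pi_{\phi,h}(\cdot|s)$. Normalized score functions are one example. Let $\Psi=\frac1H\sum_h\psi_h(s_h,a_h)$. For *tabular* tasks, where $\mathcal S$ is finite, we always take
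$$\psi_h(s,a)=\tfrac1{\sqrt2}\Big(e_{h,s,a}-\sum_{a'}\pi_{\phi,h}(a'|s)\,e_{h,s,a'}\Big).$$

**Lemma 1.** *(a) If $\|v\|\le1$, then $1+\langle v,\Psi\rangle$ is a policy. Every pointwise nonnegative affine combination of policies is a policy.*

*(b) Suppose $\pi\ge c\pi'$, and keep each rollout of $\pi$ with probability $c\pi'/\pi$. The number kept is binomial with success probability $c$. Given this number, the kept rollouts are independent rollouts of $\pi'$. With probability at least $1-\beta$, a block of $\lceil(2n+8\ln(1/\beta))/c\rceil$ episodes yields $n$ of them.*

We call (b) *thinning at rate $c$*. All block lengths below are fixed in advance.

### 3.2 Two condition numbers

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and let $e_0=0$. A rollout of $\pi_\phi$ gives the vectors $\hat g_i=X_i\cdot(\Psi,e_i)$, of norm at most $\sqrt2$. Their means are
$$g_i=\big(\mathbb E[X_i\Psi],\ \xi_ie_i\big).$$
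For $x=(v,z)$, with the convention $z_0=0$,
$$\text{adding }\langle v,\Psi\rangle\text{ to a policy changes }G_i\text{ by }\langle g_i,x\rangle-\xi_iz_i.\tag{1}$$
Define
$$\sigma_\tau=\min_{\|u\|_1=1}\Big\|\sum_iu_ig_i\Big\|,\qquad \sigma^+_\tau=\min_{\|u\|_1=1,\ u\ge0}\Big\|\sum_iu_ig_i\Big\|.$$
Let $A_i$ be the advantage function of $\pi_\phi$ for the score $X_i$.

**Proposition 1.** *We have $\sigma_\tau\le\sigma_\tau^+\le\zeta_\tau$. For tabular tasks:*

*(a) $\sigma_\tau>0$ if and only if $\{A_i\}_{i\in I_\tau}$ are linearly independent on the reachable triples $(h,s,a)$. We call this condition LICQ.*

*(b) $\sigma^+_\tau>0$ if and only if $\Delta_\tau>0$ and some policy satisfies all constraints strictly (Slater's condition).*

The proofs for this section are in Appendix B.1.

## 4 Algorithm

We build on an exploration method that may ignore safety.

**Assumption 2 (Batched evaluator).** *A known class $\Pi_0$ contains $\pi_\phi$ and, for each $\tau\in\Gamma$, policies attaining $\Delta_\tau$ and $\zeta_\tau$. Given $(\delta,\beta)$, an evaluator adaptively requests $B$ policies, with $\lceil n(\delta)\ln(e/\beta)\rceil$ rollouts of each, where $n(\delta)\ge1$. With probability at least $1-\beta$, it returns estimates with $|\hat J_i-J_i|\le\delta$ on $\Pi_0$ for all $i$.*

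**Lemma 2.** *For tabular tasks, Assumption 2 holds with $\Pi_0$ the Markov policies, $B=H$ and $n(\delta)=\tilde O(H^2|\mathcal S|^2|\mathcal A|/\delta^2)$.*

Appendix B.2 gives the proof.

### 4.1 Adaptation with high-probability safety

Algorithm 1 first creates a margin, then enlarges it, and finally optimizes. To *halt* is to keep the current policy forever.

> **Algorithm 1** Margin-free adaptation
>
> **Require:** $\sigma,\zeta,\varepsilon,\beta$. Each evaluator call and each thinning uses confidence $\beta_1=\beta/(2B+3)$.
>
> 1. Deploy $\pi^{[0]}=1$ for $\lceil256\sigma^{-2}\ln(2m/\beta_1)\rceil$ episodes, and let $\bar g_i$ be the average of $\hat g_i$. Let $\bar x$ be the least-norm point of $\mathrm{conv}\{\bar g_i\}$. Halt if $\|\bar x\|<3\sigma/4$. Otherwise put $(v,z)=\bar x/\|\bar x\|$.
> 2. Call Explore$(1+\langle v,\Psi\rangle,\ \sigma/2,\ \zeta/8)$. Let $\pi^\circ\in\Pi_0$ maximize the estimate of $\min_iG_i$. Halt if the maximum is below $3\zeta/4$.
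> 3. Call Explore$(\pi^\circ,\ \zeta/2,\ \delta)$ with $\delta=\varepsilon\zeta/8$. Let $\hat\pi\in\Pi_0$ maximize $\hat J_0$ subject to $\hat J_i\ge-\delta$ for $i\ge1$. Halt if this is infeasible.
> 4. Deploy $\pi^{[2B+1]}=(1-\varepsilon)\hat\pi+\frac\varepsilon2\pi^\circ+\frac\varepsilon2$.
>
> **Explore**$(\pi',\theta,\delta)$ runs the evaluator at accuracy $\delta$. For each request $\pi^{\rm req}$, it deploys
> $$\pi^{[j]}=\pi^{[j-1]}+\tfrac1{8B}\big[(\pi'-1)+\theta(\pi^{\rm req}-1)\big]$$
> and thins at rate $\theta/(8B)$. It halts if too few rollouts are kept.

### 4.2 The signed gate

A small failure probability cannot simply be offset by some extra caution. Certain tasks have no direction in which to be more cautious, and an ordinary test still accepts on them with positive probability. The gate instead returns a step size $w$, possibly negative, together with a corrective direction $x$.

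> **Algorithm 2** Signed gate
>
> **Require:** $\sigma\le1$ and $a\le1/4$. Put $r=\sigma/(64m)$, $T=\lceil33\ln(1/a)\rceil$ and $N=\lceil16r^{-2}\ln(2m(1+2mT)/a)\rceil$. A batch consists of $N$ fresh rollouts of $\pi_\phi$.
>
> 1. From one batch, form the matrix whose rows are the averages $\bar g_i$. Return $(0,0)$ if its $m$-th singular value is below $\sigma/2$. Otherwise let $W$ be its pseudoinverse, and set $b_0=a$.
> 2. For $t=1,\dots,T$:
>    - Form $m\times m$ matrices $C,C'$, with a separate batch for each row. Row $i$ is the running sum of $W^\top\hat g_i/N$, stopped when its norm first exceeds $1+\frac1{2m}$ or the batch ends.
>    - Set $Z_t=\det C\det C'$ and $Y_t=\det(C')\,W\operatorname{adj}(C)\mathbf 1$.
>    - Set $\lambda_t=\min\{b_{t-1}/8,\ (1-b_{t-1})/8,\ 2-\sum_{l<t}\lambda_l\}$ and $b_t=b_{t-1}+\lambda_tZ_t$.
> 3. Draw $b\sim\mathrm{Bernoulli}(b_T)$. Return $w=\frac{b-a}{1-a}$ and $x=\frac1{1-a}\sum_t\lambda_tY_t$.

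**Proposition 2.** *Algorithm 2 uses $O(m^3\sigma^{-2}\ln^2(m/a))$ rollouts. On every task:*

*(a) surely, $w\in[-2a,0]\cup\{1\}$ and $\|x\|\le R:=40m/\sigma$;*

*(b) $\langle g_i,\mathbb Ex\rangle\ge\mathbb Ew\ge0$ for all $i$;*

*(c) with probability at least $1-2a$, either $(w,x)=(0,0)$ and $\sigma_\tau<\sigma$, or $w=1$ and $\langle g_i,x\rangle\ge1/4$ for all $i$.*

The proof is in Appendix B.3. By (b), the expected correction always keeps pace with the expected step, however ill-conditioned the task is. A backward step from an arbitrary policy requires $a\lesssim\kappa^H$. The logarithmic dependence on $a$ is therefore what keeps the cost polynomial in $H$.

### 4.3 Adaptation with exact safety

> **Algorithm 3** Exactly safe adaptation
>
> **Require:** $\sigma,\zeta,\varepsilon,\beta$. Put
> $$\ell=2B+1,\quad \rho=\frac\varepsilon2,\quad \eta=\frac{\rho}{4\ell R},\quad \beta'=\frac{\min\{\beta,\eta\}}{4\ell},\quad a=\min\Big\{\frac{\beta'}2,\frac{\rho}{8\Lambda}\Big\}.$$
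> Set $M_0=P_0=1$ and start Algorithm 1 with confidence $\beta'$. Thinning also uses confidence $\beta'$. For $j=1,\dots,\ell$:
>
> 1. Deploy $P_{j-1}$ for two blocks of episodes.
> 2. Thin the first block at rate $1/2$ to give Algorithm 1 its rollouts of $M_{j-1}$, and let $Q_j$ be its next policy. If it was stopped earlier, or too few rollouts are kept, stop it and set $Q_j=M_{j-1}$.
> 3. Thin the second block at rate $\rho/2$ to rollouts of $\pi_\phi$. Run Algorithm 2 to obtain $w_j$ and $x_j=(v_j,z_j)$. Use $(0,0)$ if too few rollouts are kept.
> 4. Set $M_j=M_{j-1}+w_j(Q_j-M_{j-1})$ and $P_j=M_j+\eta\sum_{l\le j}\langle v_l,\Psi\rangle$. Stop Algorithm 1 if $w_j\ne1$.
>
> Deploy $P_\ell$.

Algorithm 1 *completes* if it reaches its line 4. Algorithm 3 completes if its copy of Algorithm 1 does and all $w_j=1$.

## 5 Theoretical Results

### 5.1 Anytime safety and global optimality

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\sigma,\zeta,\varepsilon,\beta\in(0,1/2]$.*

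*(a) Algorithm 1 makes its last update after*
$$k_1=\tilde O\Big(\frac1{\sigma^2}+\frac{B^2n(\zeta/8)}\sigma+\frac{B^2n(\varepsilon\zeta/8)}\zeta\Big)$$
*episodes. On every $\tau\in\Gamma$, the following hold together with probability at least $1-\beta$:*

1. *all deployed policies are safe and have nondecreasing reward;*
2. *if the run completes, its last policy has $G_0\ge(1-\varepsilon)\Delta_\tau$;*
3. *if $\sigma_\tau^+\ge\sigma$ and $\zeta_\tau\ge\zeta$, the run completes.*

*(b) Algorithm 3 is exactly safe. It also has the three properties above, with $\sigma_\tau$ in place of $\sigma_\tau^+$. It makes its last update after $\tilde O\big(k_1+Bm^3\ln^2(e\Lambda)/(\sigma^2\varepsilon)\big)$ episodes.*

Appendix B.4 contains the proof. For tabular tasks, the bound in (b) is
$$\tilde O\Big(\frac{H^4|\mathcal S|^2|\mathcal A|}{\zeta^3\varepsilon^2}+\frac{H^4|\mathcal S|^2|\mathcal A|}{\sigma\zeta^2}+\frac{m^3H^3\ln^2(e/\kappa)}{\sigma^2\varepsilon}\Big).$$
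The parameter $\sigma$ affects the $\varepsilon^{-2}$ term only through logarithms, and no positive slack is required. Wrong guesses of $\sigma$ or $\zeta$ can prevent progress, but they cannot compromise safety. The next theorem removes these inputs.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\beta\in(0,1/2]$.*

*(a) There is a $\beta$-safe algorithm that converges on every $\tau\in\Gamma$ with $\sigma_\tau^+>0$.*

*(b) There is an algorithm, both $\beta$-safe and exactly safe, that converges on every $\tau\in\Gamma$ with $\sigma_\tau>0$.*

The proof is in Appendix B.5.

### 5.2 Impossibility and exact characterization

Let $\Gamma_{\rm bin}$ consist of all tabular tasks with $y\in\{0,1\}^m$ for which $\pi_\phi$ is safe. A task is *noisy* if every $y$ has positive probability on every possible transition. Write $\mu_\pi(h,s,a)=\mathbb P_\pi(s_h=s,a_h=a)$ and $\mu_\phi=\mu_{\pi_\phi}$.

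**Theorem 3.** *Let $\Gamma=\Gamma_{\rm bin}$ and $\tau\in\Gamma$.*

*(a) If $\sigma_\tau=0$, every exactly safe algorithm has $\mathbb E\mu_{\pi_k}=\mu_\phi$ on $\tau$ for all $k$.*

*(b) If $\tau$ is noisy and $\sigma^+_\tau=0$, then for every $\beta$-safe algorithm, with probability at least $1-2\beta$, $\mu_{\pi_k}=\mu_\phi$ for all $k$.*

*(c) Suppose that, given $(h,s,a)$, the signals and the next state are mutually independent, with signal means in $[1/4,3/4]$. Let $c_0=50m^2H^{5/2}\sqrt{|\mathcal S||\mathcal A|}/\kappa$. Exactly safe and $\beta$-safe algorithms satisfy, respectively,*
$$\mathbb EG_0(\pi_k)\le c_0k\sqrt{\sigma_\tau},\qquad \mathbb EG_0(\pi_k)\le2\beta+c_0k\sqrt{\sigma_\tau^+}.$$

The proof is in Appendix B.6. Part (c) shows that polynomial dependence on the inverse condition number is unavoidable on each such task.

Part (b) also rules out $\beta=0$. Any finite history that is possible on a task is possible on a noisy task with the same transitions and constant signal means. The latter task has $\sigma^+=0$, so a $0$-safe algorithm moves on neither.

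Combining Proposition 1, Lemma 2 and Theorems 2 and 3 gives the characterization.

**Corollary 1.** *Let $\Gamma=\Gamma_{\rm bin}$, and let $\tau\in\Gamma$ satisfy $\Delta_\tau>0$.*

*(a) Some exactly safe algorithm converges on $\tau$ if and only if LICQ holds.*

*(b) If $\tau$ is noisy and $0<\beta<1/2$, some $\beta$-safe algorithm converges on $\tau$ if and only if Slater's condition holds.*

*In each case, one algorithm serves all such tasks.*

The two conditions differ. For example, two tight constraints with the same mean costs violate LICQ. They block exactly safe adaptation even when some policy improves the reward and every cost.

## 6 Conclusion

Anytime safety, monotonic improvement and global optimality can be achieved together from samples, with no initial margin. Slater's condition characterizes when this is possible with high probability, and LICQ characterizes when it is possible exactly in expectation. On these tasks safety slows adaptation but does not limit the final reward.

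## References

E. Altman. *Constrained Markov Decision Processes*. 1999.

Anonymous. Safe meta-reinforcement learning via dual-method-based policy adaptation: Near-optimality and anytime safety guarantee. Manuscript, n.d.

T. Börgers, A. Morales, and R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

A. Bura et al. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*, 2022.

M. Dereziński and M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546, 2019.

J. Fliege and B. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.

T. Glad and E. Polak. A multiplier method with automatic limitation of penalty growth. *Math. Programming*, 1979.

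P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

J. Huang et al. Towards deployment-efficient reinforcement learning: Lower bound and optimality. arXiv:2202.06450, 2022.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

S. Lakshmivarahan and M. Thathachar. Absolutely expedient learning algorithms for stochastic automata. *IEEE Trans. Syst. Man Cybern.*, 1973.

T. Liu et al. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.

T. Ni and M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. arXiv:2312.00561, 2023.

T. Ni and M. Kamgarpour. Constrained meta reinforcement learning with provable test-time safety. arXiv:2601.21845, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

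D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.

B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.

S. Xu and M. Zhu. Efficient safe meta-reinforcement learning: Provable near-optimality and anytime safety. *NeurIPS*, 2025.

Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

# Appendix

## A Related Works

**Safe exploration.** The closest finite-sample results are those of Ni & Kamgarpour (2026), for meta-RL, and Zuo & Stradi (2026). The latter safely enlarge a known positive margin before optimizing, and line 2 of Algorithm 1 follows that plan. Ni & Kamgarpour (2023) use a Mangasarian–Fromovitz condition for safe policy gradients from a strictly feasible start.

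Algorithm 1 also uses conservative mixtures (Kakade & Langford, 2002; Huang et al., 2022) and least-norm common ascent directions (Fliege & Svaiter, 2000). The main new ingredients of this paper are the gate, its use for exact online exploration, and the impossibility theorem.

**Improvement in expectation.** For a single objective, exact expected improvement in every environment is studied as absolute expediency (Lakshmivarahan & Thathachar, 1973; Börgers et al., 2004) and as monotone learning (Bousquet et al., 2022). These works do not treat constraints or exploration in MDPs.

**Techniques.** Dereziński & Mahoney (2019) remove inversion bias through expectations of determinants and adjugates, and the gate builds on this idea. Appending slacks to gradients follows Glad & Polak (1979). Lemma 1(a) is the sequence form (von Stengel, 1996). The use of polynomial identities for finite-sample expectations goes back to Halmos (1946). Lemma 2 is a variant of known layerwise designs (Qiao et al., 2022; Zhang et al., 2022) and is included for completeness.

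## B Analysis and Proof

We use Theorem 3.5 of Pinelis (1994). It states that a Euclidean martingale started at zero, with $N$ increments of norm at most $c$, reaches norm $t$ with probability at most $2e^{-t^2/(2Nc^2)}$. Taking $c=2\sqrt2$ gives
$$\mathbb P\Big(\max_{k\le N}\Big\|\sum_{l\le k}(\hat g_i^{(l)}-g_i)\Big\|\ge Nr\Big)\le2e^{-Nr^2/16}.\tag{2}$$

### B.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The likelihood ratios $L_h$ of the first $h$ actions satisfy, for every history,
$$L_0=1,\qquad \sum_a\pi_{\phi,h}(a|s_h)L_h(\dots,s_h,a)=L_{h-1}(\dots).$$
Conversely, a nonnegative solution defines the policy $\pi_{\phi,h}L_h/L_{h-1}$, chosen arbitrarily where $L_{h-1}=0$. The equations are preserved by affine combinations, and $L_H\ge0$ forces all $L_h\ge0$. They also hold for $L_h=1+\frac1H\sum_{l\le h}\langle v,\psi_l\rangle$. This proves (a).

For (b), the probability of drawing and keeping a trajectory is $c$ times its probability under $\pi'$. The block length follows from the Chernoff bound. □

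*Proof of Proposition 1.* The first inequality is immediate. If $\sigma_\tau^+>0$, let $x=(v,z)$ be the normalized least-norm point of $\mathrm{conv}\{g_i\}$. Then $\langle g_i,x\rangle\ge\sigma_\tau^+$ for all $i$, and (1) gives
$$G_i(1+\langle v,\Psi\rangle)=\xi_i(1-z_i)+\langle g_i,x\rangle\ge\langle g_i,x\rangle.\tag{3}$$
Hence $\zeta_\tau\ge\sigma_\tau^+$.

For tabular features, $\mathbb E[X_i\Psi]$ has coordinates $\mu_\phi A_i/(\sqrt2H)$. So $\sum_iu_ig_i=0$ exactly when $u$ is supported on $I_\tau$ and $\sum_iu_iA_i$ vanishes on reachable triples. This proves (a). For such $u$, the performance difference identity $J_i(\pi)-J_i(\pi_\phi)=\langle\mu_\pi,A_i\rangle$ gives
$$\sum_iu_iG_i(\pi)=0\quad\text{for all }\pi.\tag{4}$$
Thus $\sigma_\tau^+=0$ implies $\zeta_\tau=0$. Finally, $\zeta_\tau>0$ is equivalent to the condition in (b). For the nontrivial direction, mix an optimal policy with a small amount of a strictly safe one. □

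### B.2 Proof of Lemma 2

Let $P_h$ be the transition kernel and $\iota=\ln\big(H|\mathcal S||\mathcal A|(2|\mathcal S|+2m+1)/\beta\big)$. Before batch $h$ we have substochastic estimates $\hat P_1,\dots,\hat P_{h-1}$. They define occupancies $\hat\mu_\pi$ at step $h$.

Request $n$ rollouts of a Markov policy maximizing $\sum\ln\hat\mu_\pi(h,s,a)$, summed over the pairs reachable under $\hat P$. Let $q(s,a)$ be its estimated occupancy. The occupancies form a convex set, so first-order optimality gives
$$\sum_{s,a}\hat\mu_\pi(h,s,a)/q(s,a)\le|\mathcal S||\mathcal A|\quad\text{for all }\pi.\tag{5}$$

Let $n_{sa}$ be the visit count at step $h$, and let $t=\sqrt{\iota/n_{sa}}$. Estimate the signals by their averages. Set $\hat P_h=(\sqrt{\tilde P_h}-t)_+^2$, where $\tilde P_h$ is the empirical kernel. Use zero estimates at unvisited pairs.

Relative entropy dominates squared Hellinger distance. The Chernoff bound therefore gives $\mathbb P(\pm(\sqrt{\tilde f}-\sqrt f)>t)\le e^{-Nt^2}$ for the empirical frequency $\tilde f$ of an event of probability $f$ in $N$ trials. With Hoeffding's inequality and a union bound, the following hold at all steps with probability at least $1-\beta$:

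- $0\le P_h-\hat P_h\le4t\sqrt{P_h}$, and the signal errors are at most $t$.
- $\sqrt{n_{sa}}\ge\sqrt{nq}-\sqrt\iota$. Here we use $\hat P\le P$, which makes the true occupancy at least $q$.

The second item yields $\min\{1,t\}\le2\sqrt{\iota/(nq)}$. Let $\hat J_i$ be the value in the estimated model. Telescoping over the steps and using that true values lie in $[-1,1]$, we obtain
$$|J_i(\pi)-\hat J_i(\pi)|\le\sum_{h,s,a}\hat\mu_\pi\cdot5\sqrt{|\mathcal S|}\min\{1,t\}\le10H|\mathcal S|\sqrt{|\mathcal A|\iota/n}.$$
The last step uses Cauchy–Schwarz and (5). □

### B.3 Proof of Proposition 2

The algorithm uses at most $1+2mT$ batches, which gives the rollout count. Parts (a) and (b) are trivial if line 1 returns. For these parts, condition on a first batch for which it does not, so that $\|W\|\le2/\sigma$.

**(a)** Each increment of a row has norm at most $2\sqrt2/(\sigma N)\le1/(2m)$. Every row of $C$ and $C'$ therefore has norm at most $1+1/m$. By Hadamard's inequality, both determinants and every column of $\operatorname{adj}(C)$ have size at most $e$. Hence $|Z_t|\le e^2<8$ and $\|Y_t\|\le15m/\sigma$.

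The choice of $\lambda_t$ keeps $b_t\in[0,1]$, $\lambda_t\ge0$ and $\sum_t\lambda_t\le2$. Since $a\le1/4$, part (a) follows.

**(b)** Let $C^\star$ have rows $W^\top g_i$. Wald's identity gives $\mathbb EC=DC^\star$, where $D$ is diagonal. Its entries are the expected stopping times divided by $N$, so they lie in $(0,1]$.

Minors are multilinear in the rows, and the rows are independent. Therefore
$$\mathbb EZ_t=\det(DC^\star)^2,\qquad \mathbb EY_t=\det(DC^\star)\,W\operatorname{adj}(DC^\star)\mathbf1.$$
Since $C^\star\operatorname{adj}(DC^\star)=\det(DC^\star)D^{-1}$,
$$\langle g_i,\mathbb EY_t\rangle=\det(DC^\star)^2/D_{ii}\ \ge\ \mathbb EZ_t\ \ge\ 0.$$
The weight $\lambda_t\ge0$ is independent of $(Z_t,Y_t)$. Hence
$$(1-a)\mathbb Ew=\sum_t\mathbb E\lambda_t\,\mathbb EZ_t,\qquad(1-a)\mathbb Ex=\sum_t\mathbb E\lambda_t\,\mathbb EY_t,$$
which proves (b).

**(c)** With probability at least $1-a$, the event in (2) occurs for no index and no batch. Assume this.

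If $\sigma_\tau\ge\sigma$, the matrix with rows $g_i$ has $m$-th singular value at least $\sigma$. Its estimate has error at most $\sqrt m\,r$, so line 1 does not return.

Now suppose line 1 does not return. Each row of $C^\star$ is within $2r/\sigma=1/(32m)$ of the corresponding row of the identity. All running sums have norm at most $1+1/(16m)$, so none stops early. Each row of $C$ is then within $1/(32m)$ of the row of $C^\star$. By multilinearity and Hadamard's inequality,
$$|\det C-1|\le\big(1+\tfrac1{16m}\big)^m-1<0.07.$$
The same holds for $C'$, so $Z_t\ge1/2$. Also $\|C^{-1}\|\le16/15$, and thus
$$\langle g_i,Y_t\rangle=Z_t\Big(1+\big[(C^\star-C)C^{-1}\mathbf1\big]_i\Big)\ge Z_t/2.$$

Since $\sum_{l<t}\lambda_l\le2b_{t-1}$, the third term in the definition of $\lambda_t$ is never smaller than the second. So $b_t$ grows by a factor of at least $17/16$ until it reaches $1/2$. After that, $1-b_t$ is multiplied by at most $15/16$ in each round. The two stages bring $b_t$ to $1-a$ within $33\ln(1/(2a))+2\le T$ rounds.

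Consequently $\langle g_i,x\rangle\ge(b_T-a)/2\ge1/4$. Moreover $w=1$, except with additional probability at most $a$. □

### B.4 Proof of Theorem 1

**(a)** The $2B$ exploration updates remove weight at most $1/2$ from $\pi_\phi$. Hence every $\pi^{[j]}$ is a policy, the thinning is valid, and surely $\pi^{[j]}\ge\varepsilon/2$. The episode count follows from Lemma 1(b).

With probability at least $1-\beta$, we have $\|\bar g_i-g_i\|\le\sigma/4$ for all $i$, both evaluator calls are accurate, and no thinning falls short. We work on this event.

The test in line 1 passes if $\sigma^+_\tau\ge\sigma$. Whenever it passes, $\langle g_i,\bar x/\|\bar x\|\rangle\ge\sigma/2$, so (3) gives $G_i(1+\langle v,\Psi\rangle)\ge\sigma/2$.

In line 2 the gains are estimated within $\zeta/4$. The test passes if $\zeta_\tau\ge\zeta$. Whenever it passes, $G_i(\pi^\circ)\ge\zeta/2$.

In both calls to Explore we therefore have
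$$G_i(\pi')+\theta G_i(\pi^{\rm req})\ge0\qquad(0\le i\le p).$$
So for $j\le2B$ the reward is nondecreasing and $G_i(\pi^{[j]})\ge\xi_i/2$. Each mixture $(\pi'+\theta\pi^{\rm req})/(1+\theta)$ is safe, and these mixtures have total weight at most $1/2$. Thus $G_0(\pi^{[2B]})\le\Delta_\tau/2$.

An optimal policy is feasible in line 3. Hence $G_0(\hat\pi)\ge\Delta_\tau-2\delta$ and $G_i(\hat\pi)\ge-2\delta$. The term $\frac\varepsilon2\pi^\circ$ adds at least $\varepsilon\zeta/4=2\delta$ to every gain. The last policy thus has $G_0\ge(1-\varepsilon)\Delta_\tau\ge\Delta_\tau/2$. Altogether, for the whole run,
$$G_i(\pi^{[j]})\ge\tfrac\varepsilon2\xi_i\quad\text{and}\quad G_0(\pi^{[j]})\text{ is nondecreasing}.\tag{6}$$

**(b)** *Validity.* Each $M_j$ is either a policy of Algorithm 1 or one backward step from such a policy. So $M_j\ge\rho-2a\Lambda\ge3\rho/4$. Also $|P_j-M_j|\le\eta\ell R=\rho/4$. Thus $M_j$ and $P_j$ are policies, and $P_j\ge\max\{\rho/2,M_j/2\}$. Both thinnings are valid, and Lemma 1(b) gives the episode count.

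*High-probability guarantee.* Until it is stopped, Algorithm 1 receives correctly distributed data. Let $\mathcal E$ be the event that the conclusions of part (a), including (6), hold for the portion of its run that is executed, and that every executed gate satisfies Proposition 2(c). Then
$$f:=\mathbb P(\mathcal E^c)\le(\ell+1)\beta'\le\eta/2.$$
On $\mathcal E$, no backward step occurs and $\langle g_i,x_j\rangle\ge0$. By (1) and (6), $G_i(P_j)\ge\rho\xi_i-\rho\xi_i/4\ge0$. Likewise, $G_0(P_j)$ is nondecreasing and at least $G_0(M_j)$.

If also $\sigma_\tau\ge\sigma$, $\zeta_\tau\ge\zeta$, and none of the $2\ell$ thinnings falls short, the run completes. The total failure probability is at most $(3\ell+1)\beta'\le\beta$.

*Exact guarantee.* By Lemma 1(b), the input of gate $j$ has a fixed law given the past and the first block. So $(w_j,x_j)$ is independent of $(M_{j-1},Q_j)$, and $\varphi=\mathbb Ew_j\in[0,1]$ does not depend on $j$. Proposition 2(b) still holds when the gate is replaced by $(0,0)$ on a shortage, because the shortage is independent of the kept rollouts. Therefore
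$$\mathbb EG_i(M_j)=(1-\varphi)\,\mathbb EG_i(M_{j-1})+\varphi\,\mathbb EG_i(Q_j).\tag{7}$$
Using (6) on $\mathcal E$ and boundedness off it,
$$\mathbb EG_i(Q_j)\ge\rho\xi_i-2f,\qquad\mathbb E[G_0(Q_j)-G_0(M_{j-1})]\ge-f.$$
Induction in (7) gives $\mathbb EG_i(M_j)\ge\rho\xi_i-2f\varphi j$. By (1) and Proposition 2(b),
$$\mathbb EG_i(P_j)\ge\tfrac34\rho\xi_i+(\eta-2f)\varphi j\ge0,$$
$$\mathbb E[G_0(P_j)-G_0(P_{j-1})]\ge(\eta-f)\varphi\ge0.$$
The update times are deterministic, so these inequalities apply to every episode. □

### B.5 Proof of Theorem 2

We prove (b) first. The algorithm runs in stages $t=1,2,\dots$ of deterministic length. Stage $t$ uses
$$\rho=8^{1-t},\quad\sigma=\zeta=\tfrac1{t+1},\quad\eta=\tfrac\rho{8R},\quad\varepsilon=\tfrac\eta2,\quad\beta_t=\min\{\eta,2^{-t-2}\beta\},\quad a=\min\{\tfrac{\beta_t}2,\tfrac\rho{4\Lambda}\}.$$
It starts from a random policy $P$, initially $1$, with the invariant
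$$P\ge\rho\ \text{ surely},\qquad\mathbb EG_i(P)\ge\rho\xi_i.\tag{8}$$

**Construction.** Run a fresh copy of Algorithm 3 with inputs $(\sigma,\zeta,\varepsilon,\beta_t)$ and its own internal constants. When it asks to deploy $\pi$, deploy $P+\frac\rho2(\pi-1)$ and thin at rate $\rho/2$. Choose the blocks so that the total shortage probability is at most $\beta_t$, and freeze the copy on a shortage.

Let $\pi^{\rm in}$ be the last policy of the copy, and put $P'=P+\frac\rho2(\pi^{\rm in}-1)$. Set $Q=\pi^{\rm in}$ if the copy completes, and $Q=P'$ otherwise.

Next deploy $P'$, thin at rate $\rho/2$ with confidence $\beta_t$, and run one more gate. As before, a shortage gives $(0,0)$. The next stage starts from
$$P^+=P'+\tfrac w2(Q-P')+\eta\langle v,\Psi\rangle.$$
Since $P'\ge\rho/2$ and $a\Lambda\le\rho/4$, we have $P^+\ge\rho/8$ surely.

**Exact safety.** The run of the copy is independent of $P$, and its shortage time is independent of its data. By Theorem 1(b) and (8), the policies up to $P'$ have nondecreasing expected reward and $\mathbb EG_i\ge\rho\xi_i/2$.

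Given the run of the copy, $P'$ has mean $\mathbb EP+\frac\rho2(\pi^{\rm in}-1)$. By (8), this is a safe policy whenever $\pi^{\rm in}$ is safe, and its reward gain is then at most $\Delta_\tau$. Properties 1 and 2 of Theorem 1 now give
$$\mathbb EG_i(Q)\ge-\beta_t\quad(i\ge1),\qquad\mathbb E[G_0(Q)-G_0(P')]\ge-\varepsilon-\beta_t.$$
The last gate is independent of $(P',Q)$. With $\varphi=\mathbb Ew$, equation (1) and Proposition 2(b) yield
$$\mathbb EG_i(P^+)\ge\big(1-\tfrac\varphi2\big)\tfrac\rho2\xi_i-\tfrac\varphi2\beta_t+\eta\varphi-\tfrac\rho8\xi_i\ge\tfrac\rho8\xi_i,$$
$$\mathbb E[G_0(P^+)-G_0(P')]\ge\varphi\big(\eta-\tfrac{\varepsilon+\beta_t}2\big)\ge0.$$
This restores (8) and proves exact safety.

**$\beta$-safety.** Call a stage good if no shortage occurs and the events of Theorem 1(b) and Proposition 2(c) hold. This has probability at least $1-4\beta_t$, so all stages are good with probability at least $1-\beta$.

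In a good stage, $G_i(P)\ge\rho\xi_i$ implies $G_i\ge\rho\xi_i/2$ up to $P'$, and then $G_i(P^+)\ge\rho\xi_i/8$. The reward is nondecreasing up to $P'$. The last step either does nothing or changes the reward by at least $-\varepsilon/2+\eta/4=0$.

**Convergence.** By the Borel–Cantelli lemma, almost surely all late stages are good. Once $1/(t+1)\le\sigma_\tau\le\zeta_\tau$, the copy completes and $w=1$ in every good stage.

Let $\mathrm{err}(\pi)$ be the maximum in the definition of convergence. It is convex, so in these stages $\mathrm{err}(P^+)\le\mathrm{err}(P)/2+\rho$. The gains of the policies inside a stage differ from those of $P$ by at most $\rho$. Hence $\mathrm{err}(\pi_k)\to0$.

**Part (a).** Use Algorithm 1 as the copy. Replace the gate by the test in line 1 of Algorithm 1, at confidence $2a$. It returns $(1,\ 2\bar x/(\sigma\|\bar x\|))$ if it passes, and $(0,0)$ otherwise. This satisfies parts (a) and (c) of Proposition 2 with $\sigma_\tau^+$ in place of $\sigma_\tau$. The arguments for validity, $\beta$-safety and convergence use only these parts. □

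### B.6 Proof of Theorem 3

**An affine family.** Fix the transition kernel $P$ of $\tau$. Let $I=I_\tau$ and $V=\mathrm{span}\{\mu_\pi-\mu_\phi\}$. Let $\mathcal K$ be the affine space of real arrays $K$ that

- have transition marginal $P$ and vanish on impossible transitions;
- give $J_i(\pi_\phi)=0$ for all $i\in I\setminus\{0\}$.

Here $J_i(\pi)=\langle f_i(K),\mu_\pi\rangle$, where the mean per-step score $f_i(K)$ is affine in $K$. Let $F_i(K)$ be the orthogonal projection of $f_i(K)$ onto $V$. Then
$$G_i(\pi)=\langle F_i(K),\mu_\pi-\mu_\phi\rangle\qquad(i\in I).$$

For $j\in I$ and $e\in V$, there is a direction $E_j(e)$ in $\mathcal K$ that adds $e$ to $F_j$ and leaves the other $f_i$ unchanged. Indeed, adding multiples of $P_h(s'|s,a)(2y_j-1)$ changes $f_j$ arbitrarily and affects no other mean. Use this to add $e-c\mathbf1$ to $f_j$, with $c$ chosen to preserve $J_j(\pi_\phi)$. Since $\mathbf1\perp V$, this adds $e$ to $F_j$.

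It follows that $(F_i)_{i\in I}$ ranges over all of $V^I$. Complete it to affine coordinates $((F_i)_{i\in I},\nu)$ on $\mathcal K$.

Suppose that $K\in\mathcal K$ is a noisy task, that its slacks outside $I$ are positive, and that $\sum_{i\in I}u_iF_i(K)=0$ with $u\ge0$ and $u_j=1$. For small $t$ of either sign, $K_t=K+tE_j(e)$ lies in $\Gamma_{\rm bin}$. On $K_t$,
$$\sum_{i\in I}u_iG_i(\pi)=t\,\langle e,\mu_\pi-\mu_\phi\rangle.\tag{9}$$

The probability of a finite history is a product of kernel entries and a factor that does not depend on the task. Thus the expectation of any bounded function of $\pi_1,\dots,\pi_k$ is a polynomial in $K$.

**(a)** Let $q(K)=\mathbb E_K\mu_{\pi_k}-\mu_\phi$, extended as a polynomial to $\mathcal K$. At a point $K$ as above, exact safety and (9) give $t\langle e,q(K_t)\rangle\ge0$ for both signs of $t$. Hence $\langle e,q(K)\rangle=0$ for every $e\in V$. As $q(K)\in V$, we get $q(K)=0$.

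By (4), the task $\tau$ satisfies a relation $\sum_{i\in I}u_i^*F_i=0$. Normalize it so that $u_j^*=1$ for some $j$. The other coefficients may be negative.

Consider the polynomial map $\Phi$ that sends $((u_i,F_i)_{i\in I\setminus\{j\}},\nu)$ to the point of $\mathcal K$ with
$$F_j=-\sum_{i\ne j}u_iF_i.$$
Its image contains $\tau$.

Let $K^\circ\in\mathcal K$ have independent signals with constant means: $1/2$ for the reward, $d_i$ for tight constraints, and $d_i/2$ for the others. All $F_i(K^\circ)$ vanish. Every nearby point of $\mathcal K$ is a noisy task with positive slacks outside $I$.

Therefore $q\circ\Phi=0$ on the open set where all $u_i\in(0,1)$, the $F_i$ are small, and $\nu$ is near $\nu(K^\circ)$. A polynomial that vanishes on an open set is zero, so $q(\tau)=0$.

**(b)** By (4), equation (9) now applies at $K=\tau$. Fix $e\in V$ and $k$, and consider the two events
$$\mathcal E_\pm=\{\pm\langle e,\mu_{\pi_l}-\mu_\phi\rangle\ge0\text{ for all }l\le k\}.$$
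For small $t>0$, the event $\mathcal E_\pm$ has probability at least $1-\beta$ under $K_{\pm t}$. By continuity, the same holds under $\tau$. So all these inner products vanish with probability at least $1-2\beta$.

Now draw $e$ from a standard Gaussian on $V$, independently of the run. It is almost surely not orthogonal to any given nonzero vector of $V$. By Fubini's theorem, $\mu_{\pi_l}=\mu_\phi$ for all $l\le k$ with probability at least $1-2\beta$. Let $k\to\infty$.

**(c)** Write $\sigma$ for $\sigma_\tau$ or $\sigma_\tau^+$, and let $u$ attain the corresponding minimum. We may assume $\sqrt\sigma\le1/(16m)$, since otherwise the claim is trivial.

We have $|u_i|\xi_i\le\sigma$. Delete the coordinates with $\xi_i>\sqrt\sigma$, whose total weight is at most $p\sqrt\sigma$, and renormalize to $\|u\|_1=1$. Then $\|\sum_iu_i\mathbb E[X_i\Psi]\|\le2m\sqrt\sigma$. With $A^u=\sum_iu_iA_i$, Cauchy–Schwarz gives
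$$\sum_{h,s,a}\mu_\phi|A^u|\le3mH^{3/2}\sqrt{|\mathcal S||\mathcal A|\sigma}.\tag{10}$$

Call $(h,s)$ *large* if $|A^u(h,s,a)|>1/(16H)$ for some $a$. Build a task $\tau'$ in three steps.

1. For $i\ge1$ in the support of $u$, raise every mean of cost $i$ by $\xi_i$.
2. At each $(h,s)$ that is not large, subtract $\operatorname{sign}(u_i)A^u(h,s,a)$ from the mean per-step score $f_i(h,s,a)$.
3. At each large $(h,s)$, replace the kernel of every action by the $\pi_\phi$-average of these kernels.

In steps 1 and 2 the signals stay independent and their means move by at most $1/8$ in total. So $\tau'$ is noisy. By backward induction, steps 2 and 3 preserve the value functions of $\pi_\phi$, and they make $A^u$ vanish. Step 1 makes the constraints in the support of $u$ tight.

Hence $\tau'\in\Gamma_{\rm bin}$ has zero condition number, and it has the same $\mu_\phi$ and $J_0(\pi_\phi)$ as $\tau$.

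Let $\mathrm{TV}(h,s,a)$ be the total variation distance between the two kernels. Away from large pairs it is at most $mH|A^u|+p\sqrt\sigma$. A large pair has $\pi_\phi$-probability at most $(16H/\kappa)\sum_a\mu_\phi|A^u|$. By (10),
$$\chi:=\langle\mu_\phi,\mathrm{TV}\rangle\le c_0\sqrt\sigma.$$

Couple the runs on $\tau$ and $\tau'$ step by step. They separate within $k$ episodes with probability at most $\sum_{l\le k}\mathbb E_{\tau'}\langle\mu'_{\pi_l},\mathrm{TV}\rangle$, where $\mu'$ denotes occupancy in $\tau'$.

For an exactly safe algorithm, part (a) shows that this sum equals $k\chi$. It also shows that episode $k$ has expected reward $J_0(\pi_\phi)$ on $\tau'$. This proves the first bound.

For a $\beta$-safe algorithm, apply the coupling to a modified algorithm. It switches permanently to $\pi_\phi$ when the original first proposes a policy with $\mu'_\pi\ne\mu_\phi$. The separation probability is again at most $k\chi$. By part (b), the switch occurs on $\tau'$ with probability at most $2\beta$. Outside these two events, the original run on $\tau$ equals the modified run on $\tau'$, whose expected reward is $J_0(\pi_\phi)$. This proves the second bound. □

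## C Limitations and Future Works

We work with episodic CMDPs and history-dependent policies, whereas Anonymous (n.d.) uses discounting and stationary policies. The algorithms require a full-support meta-policy. Their polynomial factors are not optimized, and we do not claim faster rates than existing methods when a margin is known.

The impossibility results concern algorithms that are safe on all of $\Gamma_{\rm bin}$. Prior knowledge of a smaller family can make further tasks learnable. Extending the characterization to such families, and closing the polynomial gap between Theorem 1 and Theorem 3(c), remain open.
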